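# Optimal Rates for Generalist Stacking in Cross-study Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-study stacking combines the prediction functions that $L$ learners produce on each of $K$ studies, with the goal of predicting in a new study. Ren et al. (2020) bounded its distance from an oracle ensemble by $\sqrt{\log(KL)/K}$, plus a term for the convergence of the learners. We show that, under their assumptions and with $n$ samples per study, the first term can be replaced by $1/K+\sqrt{\log(KL)/(Kn)}$. This is the exact worst-case order, with and without data reuse. If the noise is sub-exponential, the logarithm reduces to $\log(e+L\sqrt{K/n})$, and both procedures are minimax optimal among all prediction methods. We also obtain the exact rates when covariate distributions vary across studies. Our comparison with the best ensemble of the fitted functions holds for arbitrary bounded learners, with no assumption of stability or convergence.

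## 1 Introduction

When several studies record the same outcome and covariates, one can train models on each study and combine them by stacking (Wolpert, 1992; Breiman, 1996; Patil and Parmigiani, 2018). Ren et al. (2020) call the result a *generalist* prediction function (PF) when its target is a future study. They analyze two ways to select the weights, one with data reuse (DR) and one with no data reuse (NDR). Their main result, Proposition 2, bounds the excess mean squared error (MSE) of both by
$$C_0\sqrt{\log(KL)/K}+C_1n^{-p}, \tag{1}$$
where $n$ is the smallest sample size and $n^{-p}$ is the rate at which the learners approach their limits. To our knowledge, this is the best available guarantee for general learners. Other theory in this area mostly compares merging with ensembling for particular learners (Guan et al., 2019; Shyr et al., 2022).

The first term of (1) is what one would expect from $K$ observations (Juditsky and Nemirovski, 2000), although there are at least $Kn$. For $M$ fixed functions and $N<M^2$ independent observations, the optimal rate of convex aggregation is $\sqrt{\log(eM/\sqrt N)/N}$ (Tsybakov, 2003), and least squares attains it for bounded outcomes (Lecué, 2013). These results do not apply here, because observations share study effects and the functions are trained on the data that select the weights. Optimal aggregation without sample splitting is known for affine estimators in fixed designs (Bellec, 2018; Peng, 2026). Rates with separate between-group and within-group terms are known for estimating a smooth mean curve (Cai and Yuan, 2011).

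In this manuscript we determine the worst-case excess MSE of DR and NDR stacking, up to universal constants, for every $K\ge2$, $L$ and $n$. Differences between regression functions and the reuse of data together cost only $1/K$. The size of the library enters through a second term, which involves the total sample size. We also allow study-specific covariate distributions, and show that $\sqrt{\log(KL)/K}$ is the correct rate when they are unrestricted. The main tool is an exponential inequality for ensembles whose members depend arbitrarily on their own studies. Proofs are in the appendices.

## 2 Generalist predictions

### 2.1 Notation

Let $P_1,P_2,\ldots$ be iid random distributions of a covariate and an outcome $(x,y)$. We observe $K\ge2$ studies. Given the distributions, all observations are independent, and study $k$ has $n_k$ observations from $P_k$, with empirical distribution $\hat P_k$. We set
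$$n=\min_kn_k,\qquad N=Kn,\qquad M=KL.$$

An observation from a future study has distribution $P_0=\mathbb EP_k$. For $k\ge0$, let $F_k$ be the covariate distribution and $f_k$ the regression function of $P_k$. The norm of $L^2(F_0)$ is $\|\cdot\|$. We write $Pg=\int g\,dP$, holding any fitted function inside $g$ fixed.

Learner $\ell\le L$ applied to study $k$ returns a single-study prediction function (SPF) $\hat Y_k^\ell$. Learners may use random seeds, independent of the data and across studies. Let $\mathbb B=\{w\in\mathbb R^M:\|w\|_1\le1\}$, and for $w\in\mathbb B$ define
$$\hat Y_w=\sum_{k,\ell}w_{k,\ell}\hat Y_k^\ell,\qquad \hat Y_w^{-k}=\sum_{k'\ne k}\sum_\ell w_{k',\ell}\hat Y_{k'}^\ell,\qquad |w|_k=\sum_\ell|w_{k,\ell}|.$$
Weights are restricted to a nonempty closed convex set $W\subset\mathbb B$, for example $\mathbb B$ itself or the simplex. The excess MSE of a PF $g$ in a future study is
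$$\mathcal E(g)=P_0(y-g)^2-\min_{w\in W}P_0(y-\hat Y_w)^2=\|g-f_0\|^2-\min_{w\in W}\|\hat Y_w-f_0\|^2 .$$

### 2.2 Stacking with and without data reuse

As in Ren et al. (2020), the DR weights $\hat w$ and the NDR weights $\tilde w$ maximize over $W$, respectively,
$$\hat U(w)=-\frac1K\sum_k\hat P_k\big(y-\hat Y_w\big)^2,\qquad \tilde U(w)=-\frac1K\sum_k\hat P_k\Big(y-\frac K{K-1}\hat Y_w^{-k}\Big)^2 .$$
Ties are broken by any measurable function of the data and the SPFs. The stacked PFs are $\hat Y_{\hat w}$ and $\hat Y_{\tilde w}$.

## 3 Properties of generalist stacking

We always assume the first of the following conditions, and sometimes the second.

**A1.** Almost surely, $\sup_x|\hat Y_k^\ell(x)|\le1$ and $\mathbb E_{P_k}(y^2\mid x)\le1$.

**A2.** Almost surely, $\mathbb E_{P_k}(|y|^j\mid x)\le j!$ for all integers $j\ge2$.

We control the variation of the covariate distributions by a number $\kappa\in[1,\infty]$ such that
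$$\mathbb E\|dF_k/dF_0\|^2\le\kappa. \tag{2}$$
The value $\kappa=1$ means that all studies have the same covariate distribution. The value $\kappa=\infty$ imposes nothing, not even absolute continuity.

The model of Ren et al. (2020) has $\kappa=1$, regression functions and SPFs bounded by $M_1$, and independent noise of variance $\sigma^2$. It satisfies A1 after outcomes and SPFs are divided by $M_1+\sigma$, which does not change the weights. If the noise is sub-exponential, a suitable rescaling also gives A2.

Our rates have the form
$$r(\Lambda)=\min\left\{1,\ \sqrt{\frac{\log(KL)}K},\ \frac\kappa K+\sqrt{\frac{\Lambda}{Kn}}\right\},$$
where $\Lambda$ is one of
$$\Lambda_1=\log(KL),\qquad\Lambda_2=\log\big(e+L\sqrt{K/n}\big).$$
The letters $c$ and $C$ denote positive universal constants that may change between lines.

### 3.1 Comparison with oracle ensembles

We first compare stacking with the best ensemble of the fitted SPFs.

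**Proposition 1.** *Assume (2) and let $w\in\{\hat w,\tilde w\}$. Under A1,*
$$\mathbb E\,\mathcal E(\hat Y_w)\le C\,r(\Lambda_1).$$
*Under A1 and A2,*
$$\mathbb E\,\mathcal E(\hat Y_w)\le C\,r(\Lambda_2).$$

With a common covariate distribution, the rate is $1/K$ once $n\ge K\log(KL)$. Under A2, $n\ge K\log(eL)$ is enough. These conclusions hold even if every SPF interpolates its own study.

The bound (1) uses a slightly different benchmark, built from the limits $Y_k^\ell$ of the SPFs as $n_k\to\infty$. Let $Y_w=\sum_{k,\ell}w_{k,\ell}Y_k^\ell$ and $\psi(w)=P_0(y-Y_w)^2$, and let $w_g^0$ minimize $\psi$ over $W$. Define
$$\delta^2=\mathbb E\max_{k,\ell}\|\hat Y_k^\ell-Y_k^\ell\|^2,\qquad \bar a^2=\mathbb E\|Y_{w_g^0}-f_0\|^2 .$$

**Proposition 2.** *For $w\in\{\hat w,\tilde w\}$,*
$$\mathbb E\big(\psi(w)-\psi(w_g^0)\big)\le2\,\mathbb E\,\mathcal E(\hat Y_w)+4\bar a\delta+5\delta^2 .$$
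*In particular, assume as in Ren et al. (2020) that A1 holds, $\kappa=1$, $|Y_k^\ell|\le1$ and $\delta\le C_*n^{-p}$. Then, with $C'$ depending only on $C_*$,*
$$\mathbb E\big(\psi(w)-\psi(w_g^0)\big)\le C\left(\frac1K+\sqrt{\frac{\log(KL)}{Kn}}\right)+C'n^{-p}. \tag{3}$$
*Assume in addition that A2 holds, $p\le1/2$, $W$ contains the simplex, and one learner $\ell$ is consistent, meaning $Y_k^\ell=f_k$ for all $k$. Then*
$$\mathbb E\big(\psi(w)-\psi(w_g^0)\big)\le\frac{C\log(eL)}K+C'n^{-2p}. \tag{4}$$

Inequality (3) concerns the same procedures, assumptions and criterion as (1). Its first term is smaller by a factor of order $\min\{\sqrt n,\sqrt{K\log(KL)}\}$. In (4) both exponents of (1) are doubled and the factor $\log K$ disappears.

### 3.2 Optimality of the rates

In this section $W=\mathbb B$ and $n_k=n$. The values $K\ge2$, $L\ge1$, $n\ge1$ and $\kappa\in[1,\infty]$ are arbitrary. We first show that no method improves on stacking when the tails are light.

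**Proposition 3.** *There are learners and a finite family of models, satisfying A1, A2 and (2), such that every PF $\hat g$ computed from the data and the SPFs has*
$$\mathbb E\,\mathcal E(\hat g)\ge c\,r(\Lambda_2)$$
*in at least one model of the family.*

Heavy tails are known to slow least squares in nonparametric regression (Han and Wellner, 2019). In our problem they account for the whole difference between $\Lambda_1$ and $\Lambda_2$.

**Proposition 4.** *For each $w\in\{\hat w,\tilde w\}$ there are learners and a model, satisfying A1 and (2), such that*
$$\mathbb E\,\mathcal E(\hat Y_w)\ge c\,r(\Lambda_1).$$

Both parts of Proposition 1 are therefore sharp. For example, take $\kappa=1$, $n=K$ and fixed $L$. The worst-case excess MSE has order $1/K$ with sub-exponential noise, and order $\sqrt{\log K}/K$ with finite variance only.

No term of (3) can be reduced either, apart from truncation at a constant. For $\kappa=1$ our constructions belong to the model of Ren et al. (2020). Their learners read at most the first $n$ observations of a study, so the SPFs equal their limits. This accounts for the first two terms, and Appendix B gives an example for the third.

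**Remark.** The lower bounds are worst-case statements over learners, and they do not rank DR and NDR stacking on a given problem. We do not determine whether some other procedure attains $r(\Lambda_2)$ under A1 alone.

## A Proof of Proposition 1

We first compare both utilities with $U^\circ(w)=-K^{-1}\sum_k\hat P_k(y-\hat Y_w^{-k})^2$.

**Lemma 1.** *Let $D=(6+4\max_k\hat P_k|y|)/K$. Under A1, $|\hat U-U^\circ|\le D$ and $|\tilde U-U^\circ|\le D$ on $\mathbb B$. Moreover $\mathbb ED\le10/K+4/\sqrt N$.*

*Proof.* Replacing $\hat Y_w^{-k}$ by $\hat Y_w$ changes a squared error by at most $|w|_k(2+2|y|)$, and $\sum_k|w|_k\le1$. Multiplying $\hat Y_w^{-k}$ by $K/(K-1)$ changes it by at most $(2/K)(3+2|y|)$. This gives the two uniform bounds. Finally,
$$\max_k\hat P_k|y|\le1+\Big(\sum_k\big((\hat P_k-P_k)|y|\big)^2\Big)^{1/2},$$
and the right side has expectation at most $1+\sqrt{K/n}$. □

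In the next two lemmas there are $K$ independent blocks of data. Block $k$ contains $n_k\ge n$ iid pairs from a *non-random* distribution $P_k$, and $L$ functions $\hat Y_k^\ell$ bounded by one. Within a block, the functions and the pairs may be arbitrarily dependent. We write $\|g\|_K^2=K^{-1}\sum_kP_kg^2$.

Each block both supplies functions and evaluates those of the other blocks. To handle this, we express the resulting sum as an average of martingales. Averaging over auxiliary randomness is a standard decoupling device (de la Peña and Giné, 1999). We use it to order the blocks according to their weights, in a way that retains the random norm $\|\hat Y_v\|_K$ as the variance term.

**Lemma 2.** *Denote the pairs by $(x,\eta)$, and suppose that $\mathbb E_{P_k}(|\eta|^j\mid x)\le j!\,T^{j-2}$ for all $j\ge2$. Let*
$$Z(v)=\frac1K\sum_k(\hat P_k-P_k)\big(\eta\hat Y_v^{-k}\big).$$
*For every fixed $v\in\mathbb B$ and $0<\theta\le1/(8T)$,*
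$$\mathbb E\exp\Big\{N\theta\Big(Z(v)-8\theta\|\hat Y_v\|_K^2-\frac{56\theta}K\Big)\Big\}\le1. \tag{5}$$

*Proof.* Independently of the blocks, draw iid vectors $V_1,\ldots,V_K\in\mathbb R^M$. Each equals the signed coordinate vector $\operatorname{sign}(v_{k,\ell})e_{k,\ell}$ with probability $|v_{k,\ell}|/2$, in which case we say that it selects block $k$. With the remaining probability it is zero. Write $\mathbb E_V$ for expectation over these draws.

Set $a_k=|v|_k/2$ and $t_k=\min\{K,\lfloor1/|v|_k\rfloor\}$, with $t_k=K$ if $|v|_k=0$. Then $t_k\ge1$ and
$$\sum_k1/t_k\le\sum_k(1/K+2|v|_k)\le3.$$
Let $E_k$ be the event that none of the first $t_k$ draws selects block $k$. Its probability is $p_k=(1-a_k)^{t_k}\ge1-a_kt_k\ge1/2$. Define
$$h_k=\frac{2(1-a_k)}{p_k}\,\mathbb I(E_k)\,\frac1{t_k}\sum_{t\le t_k}\hat Y_{V_t},$$
so that $|h_k|\le4$. Given $E_k$ and the blocks, the summands are iid, bounded by one, and have mean $\hat Y_v^{-k}/(2(1-a_k))$. Hence, pointwise in $x$,
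$$\mathbb E_Vh_k=\hat Y_v^{-k},\qquad \mathbb E_Vh_k^2\le\frac{(\hat Y_v^{-k})^2+4/t_k}{p_k}\le4\hat Y_v^2+4|v|_k^2+\frac8{t_k}.$$
It follows that
$$\mathbb E_V\frac1K\sum_k(\hat P_k-P_k)(\eta h_k)=Z(v),\qquad\mathbb E_V\frac1K\sum_kP_kh_k^2\le4\|\hat Y_v\|_K^2+\frac{28}K. \tag{6}$$

For a non-random $h$ with $|h|\le4$ and for $0<s\le\theta$, the inequality $\log z\le z-1$ gives
$$\log P_ke^{s\eta h}-sP_k(\eta h)\le\sum_{j\ge2}\frac{s^jP_k|\eta h|^j}{j!}\le s^2P_kh^2\sum_{j\ge2}(4sT)^{j-2}\le2s\theta P_kh^2 .$$
Take $s=N\theta/(Kn_k)\le\theta$ and multiply over the $n_k$ pairs. We obtain
$$\mathbb E\exp\Big\{\frac{N\theta}K\big[(\hat P_k-P_k)(\eta h)-2\theta P_kh^2\big]\Big\}\le1. \tag{7}$$

Now fix the draws. Order the blocks by the time at which they are first selected, with the unselected blocks last. If $E_k$ fails, then $h_k=0$. If $E_k$ holds, every block that contributes to $h_k$ precedes block $k$. In both cases $h_k$ is a function of earlier blocks. Applying (7) conditionally, in this order, yields
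$$\mathbb E\exp\Big\{\frac{N\theta}K\sum_k\big[(\hat P_k-P_k)(\eta h_k)-2\theta P_kh_k^2\big]\Big\}\le1 .$$
Average over the draws, move $\mathbb E_V$ into the exponent by Jensen's inequality, and use (6). □

We make (5) uniform with Maurey's sampling argument (Pisier, 1981), as Tsybakov (2003) and Lecué (2013) do for fixed functions. The use of a negative quadratic term follows Liang et al. (2015).

**Lemma 3.** *Let*
$$\Omega=\sup_{u,v\in\mathbb B}\Big\{\frac1K\sum_k(\hat P_k-P_k)\big[\hat Y_v^{-k}(y-\hat Y_u^{-k})\big]-\frac14\|\hat Y_v\|_K^2\Big\}.$$
*Take $\Lambda=\Lambda_1$ under A1, or $\Lambda=\Lambda_2$ under A1 and A2. If $\Lambda\le N$, then $\mathbb E\Omega\le C(1/K+\sqrt{\Lambda/N})$.*

*Proof.* Let $\mathbb B_m$ be the set of averages of $m$ elements of $\{0,\pm e_{k,\ell}\}$, with repetition allowed. Then
$$2M\le|\mathbb B_m|\le\binom{2M+m}m\le(e+2eM/m)^m.$$
For $v\in\mathbb B$, averaging $m$ independent such elements with mean $v$ gives a random $v'\in\mathbb B_m$ with mean $v$. The mean of $\|\hat Y_{v'}\|_K^2$ is at most $\|\hat Y_v\|_K^2+1/m$. So for any linear $Z$, the supremum of $Z(v)-8\theta\|\hat Y_v\|_K^2$ over $\mathbb B$ exceeds its maximum over $\mathbb B_m$ by at most $8\theta/m$.

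Consider a family of at most $2M$ linear processes that satisfy (5). Jensen's inequality, with a maximum of exponentials bounded by their sum, gives
$$\mathbb E\max_Z\sup_{v\in\mathbb B}\big\{Z(v)-8\theta\|\hat Y_v\|_K^2\big\}\le\Gamma:=\frac{8\theta}m+\frac{56\theta}K+\frac{2m\log(e+2eM/m)}{N\theta}. \tag{8}$$

We take $\theta\le1/64$, so that the quadratic term in $\Omega$ covers two applications of (8). The sum in $\Omega$ splits into a part with multiplier $\eta=y$ and a part with multiplier $\eta=-\hat Y_u^{-k}(x)$ in block $k$.

The second part is linear in $u$, so it suffices to consider the $2M$ vertices $u=\pm e_{k_0,\ell}$. Fix one, and condition on block $k_0$. In every other block, the multiplier is then a non-random function of $x$ bounded by one. In block $k_0$ it is zero, so the pairs of that block play no role. Lemma 2 with $T=1$ gives (5) conditionally, and hence unconditionally. The second part therefore contributes at most $\Gamma$.

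Under A2, Lemma 2 applies to the first part with $T=1$, and $\mathbb E\Omega\le2\Gamma$. Take $\theta=1/64$ and $m=\lceil\sqrt{N/\Lambda_2}\,\rceil\le2\sqrt{N/\Lambda_2}$. Since $\Lambda_2=\log(e+M/\sqrt N)\ge1$,
$$\log(e+2eM/m)\le\log(2e\sqrt{\Lambda_2})+\Lambda_2\le4\Lambda_2,$$
which gives the claim.

Under A1 alone, take $\theta=\sqrt{\Lambda_1/N}/64$, $T=1/(8\theta)$ and $m=1$. Lemma 2 applies to $\eta=y\,\mathbb I(|y|\le T)$. Uniformly in $v$, the rest of $y$ contributes at most $K^{-1}\sum_k(\hat P_k+P_k)\big(|y|\,\mathbb I(|y|>T)\big)$, whose expectation is at most $2/T$. Thus $\mathbb E\Omega\le2\Gamma+16\theta\le C\sqrt{\Lambda_1/N}$. □

We now prove the proposition. Let $w\in\{\hat w,\tilde w\}$ and $\mathcal E=\mathcal E(\hat Y_w)$. Since $|f_0|\le1$, we have $\mathcal E\le4$. It remains to prove the bounds given by the other two entries of $r(\Lambda)$, and we may assume that the entry in question is at most one.

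Let $w^*$ minimize $\|\hat Y_{w'}-f_0\|$ over $w'\in W$. Put $u=(w+w^*)/2$ and $v=(w-w^*)/2$, which both lie in $\mathbb B$, and define
$$\phi=\hat Y_v(\hat Y_u-y),\qquad\phi_k=\hat Y_v^{-k}(\hat Y_u^{-k}-y).$$
Then $\mathcal E=4P_0\phi$. Since $\hat Y_{w^*}$ is the projection of $f_0$ on a convex set, we also have $\mathcal E\ge4\|\hat Y_v\|^2$. By Lemma 1,
$$\frac4K\sum_k\hat P_k\phi_k=U^\circ(w^*)-U^\circ(w)\le2D .$$
If $Q_k$ is any distribution whose regression function is bounded by one, then $|Q_k(\phi-\phi_k)|\le2|v|_k+|u|_k$. Therefore
$$\frac{\mathcal E}4\le\frac D2+\frac3K+\Big(P_0-\frac1K\sum_kQ_k\Big)\phi+\frac1K\sum_k(Q_k-\hat P_k)\phi_k . \tag{9}$$

*The bound that involves $\kappa$.* Take $Q_k=P_k$. Let $\rho_k=dF_k/dF_0$ and
$$H=\Big\|\frac1K\sum_k\rho_k-1\Big\|+\Big\|\frac1K\sum_k\rho_kf_k-f_0\Big\| .$$
The sequences $(\rho_k)$ and $(\rho_kf_k)$ are iid in $L^2(F_0)$, with means $1$ and $f_0$ and second moments at most $\kappa$. Hence $\mathbb EH^2\le4\kappa/K$.

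By the Cauchy–Schwarz inequality, the third term of (9) is at most $\|\hat Y_v\|H$, and $\|\hat Y_v\|_K^2\le\|\hat Y_v\|^2+\|\hat Y_v\|H$. The last two terms of (9) thus sum to at most
$$\Omega+\tfrac14\|\hat Y_v\|^2+\tfrac54\|\hat Y_v\|H\le\Omega+\tfrac12\|\hat Y_v\|^2+\tfrac{25}{16}H^2 .$$
Using $\|\hat Y_v\|^2\le\mathcal E/4$, we get
$$\mathcal E\le4D+24/K+13H^2+8\Omega.$$
Apply Lemma 1, and apply Lemma 3 conditionally on $P_1,\ldots,P_K$. This gives $\mathbb E\mathcal E\le C(\kappa/K+\sqrt{\Lambda/N})$.

*The bound that is free of $\kappa$.* Take $Q_k=P_0$, and let $\Omega_0$ be $\Omega$ with every $P_k$ replaced by $P_0$, including in the norm. Then (9) gives
$$\mathcal E/4\le D/2+3/K+\Omega_0+\mathcal E/16.$$
By Jensen's inequality, $\mathbb E\Omega_0$ can only increase if each $\hat P_k$ is replaced by the point mass at one uniformly chosen observation of study $k$, with the SPFs unchanged. Unconditionally, the studies are independent blocks, and each chosen observation has distribution $P_0$, which satisfies A1. Lemma 3 with $n=1$ now gives $\mathbb E\mathcal E\le C\sqrt{\Lambda_1/K}$. □

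## B Proof of Proposition 2

Let $\Delta=\max_{k,\ell}\|\hat Y_k^\ell-Y_k^\ell\|$, $a=\|Y_{w_g^0}-f_0\|$, $d=\|\hat Y_w-f_0\|$ and $\mathcal E=\mathcal E(\hat Y_w)$. Since $\|\hat Y_{w'}-Y_{w'}\|\le\Delta$ for all $w'\in\mathbb B$, we have $d^2\le(a+\Delta)^2+\mathcal E$. Consequently
$$\psi(w)-\psi(w_g^0)\le(d+\Delta)^2-a^2\le\mathcal E+2\Delta\sqrt{\mathcal E}+4a\Delta+4\Delta^2\le2\mathcal E+4a\Delta+5\Delta^2 .$$
Taking expectations proves the first claim. Inequality (3) follows from Proposition 1, because $\bar a,\delta\le2$.

For (4), equal weights on the consistent learner give $\bar a^2\le\mathbb E\|K^{-1}\sum_kf_k-f_0\|^2\le1/K$. Hence $4\bar a\delta\le2/K+2\delta^2$. Also $\Lambda_2\le2+\log L+K/n$, so
$$\sqrt{\Lambda_2/N}\le(2+\log L)/K+2/n.$$
Since $1/n\le n^{-2p}$, Proposition 1 gives (4). □

To see that the last term of (3) is needed, let $W=\mathbb B$, $n_k=n$, $f_k\equiv1/2$ and $\delta\le1/2$. Let every learner return $0$ on samples of size at most $n$, and the constant $s\delta$ on larger samples, where $s=\pm1$. The selected weights do not depend on $s$, and
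$$\psi(w)-\psi(w_g^0)=\Big(\tfrac12-s\delta\sum_{k,\ell}w_{k,\ell}\Big)^2-\big(\tfrac12-\delta\big)^2 .$$
The average over the two signs is at least $\delta-\delta^2\ge\delta/2$.

## C Proof of Proposition 3

We use Assouad's hypercube argument (see Tsybakov, 2009), with a library that is drawn independently in each study. Let $\nu\in\{K,N\}$. Call a pair of positive integers $(b,t)$ *admissible* if $b$ is a power of two, $b^2t\le\nu$, and either $b=t=1$ or $b2^t\le M/2$.

**Lemma 4.** *For an admissible pair, there are learners and a finite family of models satisfying A1 and A2, such that every PF has expected excess MSE at least $bt/(320\nu)$ in one of them. The left side of (2) equals $1$ in the construction for $\nu=N$, and $bt$ in the construction for $\nu=K$.*

*Proof.* Let $F_0$ be uniform on $\{1,\ldots,b\}\times\{1,\ldots,t\}$, and let $\mathsf H$ be a $b\times b$ Hadamard matrix. For $j\le b$ and $\zeta\in\{\pm1\}^t$, define $\varphi_{j,\zeta}(a,i)=\mathsf H_{ja}\zeta_i$. Each learner in each study ignores the data and returns $\varphi_{j,\zeta}$ for an independent uniform index $(j,\zeta)$.

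The functions $\chi_{j,i}(a,i')=\sqrt t\,\mathsf H_{ja}\mathbb I(i'=i)$ are orthonormal. Put $\beta=1/(8\sqrt\nu)$. For $z\in\{\pm1\}^{b\times t}$ with rows $z_j$, let
$$g_z=\beta\sum_{j,i}z_{ji}\chi_{j,i}=\beta\sqrt t\sum_j\varphi_{j,z_j}.$$
The coefficients in the last sum add up to $b\beta\sqrt t\le1/8$, so $|g_z|\le1/8$.

The probability that the library contains neither of $\pm\varphi_{j,z_j}$ is $(1-2/(b2^t))^M\le e^{-4}$. Dropping the missing terms, which are orthogonal, shows that
$$\mathbb E\min_{w\in\mathbb B}\|\hat Y_w-g_z\|^2\le e^{-4}bt\beta^2. \tag{10}$$

We now define models with $f_0=g_z$. In all of them $|f_k|\le1/2$ and the noise is $N(0,1/4)$, so A1 and A2 hold. If $z$ and $z'$ differ in one entry, then $\|g_z-g_{z'}\|^2=4\beta^2$.

1. For $\nu=N$, set $F_k=F_0$ and $f_k=g_z$. The Kullback–Leibler divergence between the data distributions at $z$ and $z'$ is $8N\beta^2=1/8$.

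2. For $\nu=K$, let $F_k$ be the point mass at $x_k\sim F_0$. Let $f_k\equiv1/2$ with probability $1/2+g_z(x_k)$, and $f_k\equiv-1/2$ otherwise. Then $\|dF_k/dF_0\|^2=bt$. The data depend on $z$ only through the $K$ pairs $(x_k,f_k)$. Bounding the Bernoulli divergences by $\chi^2$ divergences, the Kullback–Leibler divergence is at most $(64/15)\,4K\beta^2<1/2$.

The SPFs carry no information about $z$. In both cases, Pinsker's inequality bounds the total variation distance between neighbors by $1/2$. For uniform $z$, the sign of $\langle\hat g,\chi_{j,i}\rangle$ therefore differs from $z_{ji}$ with probability at least $1/4$. Each such error adds at least $\beta^2$ to $\|\hat g-g_z\|^2$. By (10), the average excess MSE is at least $(1/4-e^{-4})bt\beta^2\ge bt/(320\nu)$. □

**Lemma 5.** *Let $\nu\le M^2$, $\Lambda=\log(e+M/\sqrt\nu)$ and $1\le d\le\min\{\nu,\sqrt{\nu\Lambda}\}$. Some admissible pair satisfies $d/256\le bt\le d$.*

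*Proof.* If $d<128$, take $b=t=1$. Otherwise let $d'=d/128$ and $t=\lfloor\min\{d',\Lambda\}\rfloor$, and let $b$ be the largest power of two not exceeding $d'/t$. Then $d'/2\le bt\le d'$ and
$$b^2t\le d'^2/t\le2\max\{d',d'^2/\Lambda\}\le\nu/64 .$$
Thus $b\le\sqrt\nu/8$. Since $2^t\le e^\Lambda\le4M/\sqrt\nu$, we get $b2^t\le M/2$. □

Apply the two lemmas with $\nu=K$, so that $\Lambda\ge\Lambda_1/2$, and with $d=\min\{\kappa,K,\sqrt{K\Lambda}\}$. This gives the lower bound
$$c\min\big\{1,\ \kappa/K,\ \sqrt{\Lambda_1/K}\big\}, \tag{11}$$
which is always at least a constant multiple of $1/K$.

If $N\le M^2$, apply them with $\nu=N$ and $d=\min\{N,\sqrt{N\Lambda_2}\}$. This gives the lower bound
$$c\min\big\{1,\ \sqrt{\Lambda_2/N}\big\}. \tag{12}$$
If $N>M^2$, then $\sqrt{\Lambda_2/N}\le2/K$, and (12) follows from (11) with $\kappa=1$. The larger of (11) and (12) is at least $c\,r(\Lambda_2)$. □

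## D Proof of Proposition 4

In view of (11), it suffices to prove the lower bound $c\min\{1,\sqrt{\Lambda_1/N}\}$ with $\kappa=1$. Since $\log L\le\Lambda_2+n/K$, we have
$$\sqrt{\Lambda_1/N}\le\sqrt{\Lambda_2/N}+1/K+\sqrt{(\log K)/N}.$$
The first two terms are covered by (11) and (12). For the third, set
$$q=\lfloor(\log K)/5\rfloor,\qquad\tau=\sqrt{q/N},\qquad b=\lceil K^{1/4}\rceil,\qquad\gamma=1/384 .$$
We may assume $K\ge K_0$ and $\tau\ge K_0/K$ for a large universal constant $K_0$, since otherwise the bound $c/K$ suffices. In particular $q\ge2$, $\tau\le1$, $N\le K^3$ and $b3^q\le\sqrt K$.

We construct a problem with expected excess MSE at least $c\tau$. Its library can fit a few large noise values exactly where they occur, and doing so takes weight away from the only useful SPF.

*The model.* With probability $1/2$, the covariate equals a special point $x_*$. Otherwise it is a uniform pair $(i,\xi)\in\{1,\ldots,q\}\times\{\pm1\}^b$, and we call $i$ its stratum. All studies have regression function $\frac12\mathbb I(x=x_*)$. The noise $\epsilon$ is independent of $x$. It takes each of the values $\pm1/(2\tau)$ with probability $\tau^2/2$, and is zero otherwise. Its variance is $1/4$, so the moment condition in A1 holds. An observation with nonzero noise is called an outlier.

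*The learners.* All learners except the first return zero. Let $[t]$ denote the truncation of $t$ to $[-1,1]$.

Suppose a study has an observation with $x\ne x_*$ and $y\ne0$. The first learner takes the first such observation, with covariate $(i,\xi)$ and outcome sign $s$, and returns the *corrector*
$$(i',\xi')\mapsto-s\,\mathbb I(i'=i)\,\big[q\langle\xi,\xi'\rangle/b\big].$$
If there is no such observation, it returns $g_*=\gamma\tau\,\mathbb I(x=x_*)$ with probability $1/2$. With the remaining probability it returns
$$\varphi_{j,\zeta}(i',\xi')=\zeta_{i'}\xi'_j$$
for a uniform index $j\le b$, $\zeta\in\{-1,0,1\}^q$. The correctors and the functions $\varphi_{j,\zeta}$ vanish at $x_*$. All SPFs are bounded by one.

*A likely event.* For large $K_0$, the following hold together with probability at least $1/2$.

1. There are at most $2q$ outliers, and no study has two. The number of outliers is binomial with mean $q$, and the probability that some study has two is at most $Kn^2\tau^4=q^2/K$.

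2. At least $q/4$ strata contain an outlier. Each stratum does so with probability $1-(1-1/(2N))^N>1/3$. These events are pairwise negatively correlated, so Chebyshev's inequality applies.

3. Any two distinct observations away from $x_*$ have $|\langle\xi,\xi'\rangle|\le b/q$. By Hoeffding's inequality, this fails with probability at most $2K^6\exp(-b/(2q^2))$.

4. The library contains $g_*$ and every $\varphi_{j,\zeta}$. Given data that satisfy item 1, this fails with probability at most $(1+\sqrt K)(1-1/(2\sqrt K))^{K-2q}$.

We work on this event from now on.

*An ensemble that fits outliers.* Let $I$ be the set of strata that contain an outlier. For each $i\in I$ choose one, with covariate $(i,\xi^i)$ and sign $s_i$. Its corrector is in the library, by item 1. For $j\le b$, define $\zeta^j$ by $\zeta^j_i=s_i\xi^i_j$ if $i\in I$, and $\zeta^j_i=0$ otherwise.

Let $w^\circ\in\mathbb B$ put weight $1/(2b)$ on each $\varphi_{j,\zeta^j}$ and weight $1/(2q)$ on each chosen corrector. For $i\in I$,
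$$\hat Y_{w^\circ}(i,\xi)=\frac{s_i}2\left(\frac{\langle\xi^i,\xi\rangle}b-\frac1q\Big[\frac{q\langle\xi^i,\xi\rangle}b\Big]\right),$$
and $\hat Y_{w^\circ}$ vanishes elsewhere. At the chosen outlier it equals $s_i\mu$, where $\mu=(1-1/q)/2\in[1/4,1/2]$. By item 3 it is zero at all other observations. Therefore
$$\hat U(w^\circ)-\hat U(0)=\frac{|I|}N\,\mu\Big(\frac1\tau-\mu\Big)\ge\frac q{32N\tau}=\frac\tau{32}. \tag{13}$$

*The selected weights.* Let $w\in\{\hat w,\tilde w\}$, and let $\alpha$ be its total signed weight on the copies of $g_*$. Then $\hat Y_w(x_*)=\alpha\gamma\tau$, and $|\hat Y_w|\le1-\alpha$ elsewhere. By item 1, the average of $|\epsilon|$ over all observations is at most $\tau$. Hence
$$\hat U(w)-\hat U(0)\le\frac2K\sum_k\hat P_k|y\hat Y_w|\le3\gamma\tau+2(1-\alpha)\tau. \tag{14}$$

For both procedures, Lemma 1 gives $\hat U(w)\ge\hat U(w^\circ)-4D$. Item 1 implies $D\le8/K+2\tau/q$, so $4D\le\tau/128$ for large $K_0$. Combining this with (13) and (14) gives $1-\alpha\ge1/128$.

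The oracle does at least as well as $g_*$, which agrees with $f_0$ away from $x_*$. Consequently
$$\mathcal E(\hat Y_w)\ge\frac12\Big[\big(\tfrac12-\alpha\gamma\tau\big)^2-\big(\tfrac12-\gamma\tau\big)^2\Big]\ge\frac{(1-\alpha)\gamma\tau}4\ge\frac{\gamma\tau}{512}.$$
This holds with probability at least $1/2$, and $\mathcal E(\hat Y_w)$ is always nonnegative. Thus $\mathbb E\,\mathcal E(\hat Y_w)\ge c\sqrt{(\log K)/N}$. □
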